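# The Price of Corrupted Tasks in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-task learning when some datasets are replaced by an adversary who has seen the others. We give a wrapper for an arbitrary task structure. It needs no knowledge of the contamination level or of how well the structure fits, and the clean tasks may be a minority. Suppose each task has $d$ parameters and $n$ samples, and the structure has $\Delta$ shared degrees of freedom. Then $b$ corrupted tasks add about $\sqrt{bd\Delta}/n$, plus an entropy term, to the total squared error of the clean tasks. For clustered and low-rank structures this gives the minimax rate, up to constants, at every contamination level. We also show how the error is distributed across tasks, attain the rate in polynomial time in a high-dimensional regime, and prove that even a task hidden from the adversary can pay a super-polylogarithmic price.

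## 1 Introduction

Multi-task learning (MTL) improves the models of many tasks by fitting them together. Doing so exposes each task to two risks: the assumed relation among tasks may be wrong, and other datasets may be corrupted. This paper determines how much of the benefit survives both.

Consider $m$ tasks with $n$ samples each. Task $j$ has empirical loss $f_j$ and target $\theta_j^\star\in\mathbb R^d$. A structure is a set $\Omega\subseteq\mathbb R^{d\times m}$, and its basic MTL method is
$$
\min_{\Gamma=(\gamma_1,\dots,\gamma_m)\in\Omega}\ \sum_{j=1}^m f_j(\gamma_j).\tag{1.1}
$$
Duan and Wang [DW23] introduced ARMUL, a wrapper designed to make any such method adaptive to misspecification and robust to an $\varepsilon$ fraction of outlier tasks. They proved robustness for a single center, and for $K$ separated, balanced clusters when $\varepsilon\lesssim K^{-2}$. The low-rank case was left open. Their bound for a clean task contains $\varepsilon^2d/n$, a fixed fraction of the single-task error however large $m$ is. For a single center, this dependence on $d$ was recently removed [TLA26]. Can it be removed for other structures? What can a general wrapper guarantee?

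We answer both questions. Suppose $\Omega$ has $\Delta$ shared and $\kappa$ task-specific degrees of freedom, with $d,\Delta\gtrsim\log m$, and the clean tasks lie within distance $\delta$ of the structure. For $\varepsilon\le1/2$, our wrapper has mean squared error over the clean tasks of order at most
$$
\underbrace{\frac{\Delta}{mn}+\frac{\kappa}{n}}_{\text{estimation}}
+\underbrace{\min\Big\{\delta^2,\frac dn\Big\}}_{\text{misspecification}}
+\underbrace{\sqrt{\frac{\varepsilon d}{n}\cdot\frac{\Delta}{mn}}+\frac{\varepsilon\log(1/\varepsilon)}{n}}_{\text{contamination}} .\tag{1.2}
$$
The square root is the geometric mean of $\varepsilon d/n$ and the pooled rate. It vanishes as $m$ grows, and it is unavoidable. With two clusters in high dimension, corrupting one percent of the tasks changes the minimax error from $d/(mn)$ to $d/(\sqrt m\,n)$.

**Main contributions.**

- (Methodology) We give a stagewise wrapper that repeatedly solves (1.1) with truncated losses. It applies to every $\Omega$ and to general smooth $M$-estimation (Theorem 4.1).
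- (Theory) We determine the minimax rates of clustered and low-rank MTL under arbitrary contamination. No separation, balancedness, diversity or majority condition is needed, and no logarithmic factor is lost (Theorem 4.2). Further results concern individual tasks, computation and new tasks (Theorems 4.3–4.5).

**Related work.** The closest works are [DW23] and [TLA26]. The latter proves that broad families of penalties must pay $\varepsilon^2d/n$, and uses filtering to obtain nearly optimal rates around one center. Other extensions of ARMUL treat similar representations under task diversity [TGF25] and ill-conditioned regression [Kim26]. Both retain a dimension-dependent contamination term. Sharp subspace estimation rates with rare directions, but without contamination, appear in [CCK26]. Independent tasks with arbitrary means are studied in [BFM24].

Adversaries who see the data are known to be stronger than those who do not in mean testing [CHL+23] and distribution learning [LBK25]. On finite domains, the two become equivalent after an increase in sample size [BV24]. We find a polynomial gap in Gaussian multi-task estimation.

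Several of our tools have precedents. The wrapper combines greedy mixture fitting [LB99] with code-length penalties [BC91]. Comparing plausible groups on their overlap is standard in list-decodable learning [CSV17, DKS18]. Overlapping decoys were used for semi-random planted cliques in [Ste17]. The spectral method uses a sampling argument from [CLM+15] and, like [BK18], fits a subspace of inflated dimension. Theorem 4.5 uses the line–point encoding from low-degree testing [RS96].

**Outline.** Section 2 explains the obstruction for Gaussian means. Section 3 presents the methods, Section 4 their guarantees, and Section 5 the remaining questions. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The matrix $\Gamma_T$ consists of the columns indexed by $T\subseteq[m]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors only. For a set $S$ of clean tasks, we always write $k=|S|$ and $b=m-k$.

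## 2 Warm-up: Gaussian means with corrupted tasks

### 2.1 Problem setup

For $j$ in an unknown set $S$, the datasets are independent and each consists of $n$ draws from $N(\theta_j^\star,I_d)$. An adversary sees $S$, the means and these datasets, and then supplies the other $b$ datasets.

Let $\Omega^{\rm cl}_K$ be the set of matrices with at most $K$ distinct columns. Let $\Omega^{\rm lr}_K\supseteq\Omega_K^{\rm cl}$ be the set of matrices of rank at most $K$. Define
$$
\mathcal R(\Omega,k,\delta)=\inf_{\widehat\Theta}\ \sup\ \mathbb E\,\frac1k\sum_{j\in S}\|\widehat\theta_j-\theta_j^\star\|^2 .
$$
The supremum is over sets $S$ of size $k$, over adversaries, and over means satisfying $\max_{j\in S}\|\theta_j^\star-\gamma_j\|\le\delta$ for some $\Gamma\in\Omega$.

### 2.2 Limits of robustness

Take $n=1$, arrange $g^2$ tasks in a square, and let their data be
$$
x_{uv}=\alpha_u+\beta_v,\qquad \alpha_1,\dots,\alpha_g,\beta_1,\dots,\beta_g\ \overset{\rm iid}{\sim}\ N(0,I_d).
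$$
Row $u$ is an exact Gaussian sample with mean $\alpha_u$. Column $v$ is an exact Gaussian sample with mean $\beta_v$. An adversary can complete a clean cluster of $g$ tasks to such a square. A member of the cluster then cannot tell whether its row or its column is real, and the two means are about $\sqrt d$ apart. Thus $g^2$ corrupted tasks remove the benefit of MTL from $g$ clean ones.

Using several squares, with several tasks per cell, gives the following result. Its proof is in Appendix B.

**Theorem 2.1 (Lower bound).** *Let $2\le K\le k$, and let $r$ be an integer with $1\le r\le k/16$. For every estimator there is an instance with $\Omega=\Omega_K^{\rm cl}$ and $\delta=0$ in which, with probability at least $1/5$, at least $r$ clean tasks satisfy*
$$
\|\widehat\theta_j-\theta_j^\star\|^2\ge c\,\frac dn\min\Big\{1,\frac{Kb}{r^2}\Big\}.
$$
*Here $c>0$ is universal.*

### 2.3 Discussions

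Taking $r\asymp\min\{k,\sqrt{Kb}\}$ gives the square-root term in (1.2). The clusters responsible for it are small, but large clusters are harmed too. With a single square, a constant fraction of a cluster of size about $s$ suffers error of order $(d/n)\min\{1,b/s^2\}$. Separating the true clusters does not help, since each square can be translated freely.

Dissimilar tasks cannot do the same damage. If all datasets are independent Gaussian samples, then testing pairwise distances and averaging the accepted neighbors gives error $O((Kd/k+\sqrt d\log m)/n)$ on $K$ clusters [BFM24, Section 3]. For $K=2$, $k\asymp b\asymp m$ and $d\ge m^2\log^2m$, corruption is therefore more costly by a factor of $\sqrt m$.

## 3 Methodologies

### 3.1 Stagewise multi-task learning

We first measure the size of a structure. For nonempty $T\subseteq[m]$, let $\mathcal V_T$ be the set of nonzero matrices $\Gamma_T-\Gamma'_T$ with $\Gamma,\Gamma'\in\Omega$, normalized to unit Frobenius norm. Its Gaussian width is $\omega(\mathcal V_T)=\mathbb E\sup_{V\in\mathcal V_T}\langle G,V\rangle$, where $G$ is standard Gaussian and $\omega(\emptyset)=0$.

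**Definition 3.1 (Complexity).** The set $\Omega$ has complexity $(\Delta_0,\kappa)$, with $\Delta_0,\kappa\ge0$, if $\omega(\mathcal V_T)^2\le\Delta_0+\kappa|T|$ for all $T$.

**Example 3.1.** The unit vectors in a union of $N$ subspaces of dimension $p$ have width at most $\sqrt p+\sqrt{2\log N}$. This gives the first three rows below. The last follows from $\omega(\mathcal V_T)\le\sqrt{2K}\,\mathbb E\|G\|\le\sqrt{2K}(\sqrt d+\sqrt{|T|})$.

| Structure | $\Delta_0$ | $\kappa$ |
|---|---|---|
| Data pooling | $d$ | $0$ |
| Hard sharing of $d-K$ coordinates | $d-K$ | $K$ |
| $K$ clusters | $4Kd$ | $8\log K$ |
| Rank $K$ | $4Kd$ | $4K$ |

Fix a confidence parameter $t\ge1$ and a tuning constant $a$. Set
$$
D=d+\log m+t,\qquad \Delta=\Delta_0+\log m+t,\qquad\lambda=aD .
$$
Let $\widetilde\theta_j$ minimize $f_j$. Define a capped loss and a safeguard by
$$
h_j(\gamma)=\min\{n[f_j(\gamma)-f_j(\widetilde\theta_j)],\lambda\},\qquad
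\phi_j(\gamma)=\begin{cases}\gamma,&h_j(\gamma)<\lambda,\\ \widetilde\theta_j,&h_j(\gamma)=\lambda.\end{cases}
$$
If a corrupted loss has no minimizer, set $h_j\equiv\lambda$ and $\widetilde\theta_j=0$.

ARMUL fits one prototype $\Gamma\in\Omega$. The square in Section 2 shows that many prototypes can be equally credible. We therefore add prototypes one at a time.

**Algorithm 1 (Stagewise MTL).** Initialize $c_j=\lambda$ and $\widehat\theta_j=\widetilde\theta_j$. For $l=1,2,\dots$:

1. Find $(\Gamma,w)\in\Omega\times[0,1]$ minimizing, up to an additive error $\Delta$,
$$
V(\Gamma,w)=\sum_{j=1}^m\min\Big\{h_j(\gamma_j)+a\log\frac1w,\ \ c_j+a\log\frac1{1-w}\Big\}.\tag{3.1}
$$
2. If $V(\Gamma,w)>\sum_jc_j-l\Delta$, stop and return $\widehat\Theta$.
3. Otherwise, set $\widehat\theta_j=\phi_j(\gamma_j)$ for each $j$ whose first entry in (3.1) is strictly smaller than its second. Replace every $c_j$ by its minimum in (3.1).

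For fixed $w$, Step 1 is the program (1.1) with losses truncated at task-specific levels. At most $\sqrt{2m\lambda/\Delta}$ rounds are accepted.

The increasing threshold $l\Delta$ provides adaptivity to $b$. Fitting $N$ prototypes overfits the clean tasks by about $N\Delta$, but accepting them requires a total gain of about $N^2\Delta$. The corrupted tasks can supply at most $b\lambda$ of that gain. The overfitting they can cause is thus of order $\sqrt{b\lambda\Delta}$.

### 3.2 Two variants

The first variant controls the distribution of errors across tasks. Define
$$
\Psi(s)=\Delta+\kappa s+\log\binom ms,\qquad \tau(s)=\frac{m\Delta}{s^2}+\log\frac{em}{s}.
$$
Call a nonempty group $G\subseteq[m]$ *stable with prototype* $\Gamma\in\Omega$ if no subgroup gains much by switching:
$$
\sum_{j\in T}[h_j(\gamma_j)-h_j(\gamma_j')]\le a\Psi(|T|)+\tau(|G|)\,|T|\qquad\text{for all }T\subseteq G,\ \Gamma'\in\Omega.\tag{3.2}
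$$
Every singleton is stable with a near-minimizer of its loss over $\Omega$.

**Algorithm 2 (Peeling).** Among the remaining tasks, find a largest stable group $G$, with prototype $\Gamma$. Set $\widehat\theta_j=\phi_j(\gamma_j)$ for $j\in G$, remove $G$, and repeat.

The second variant handles rank $K\le m$, and hence $K$ clusters, in polynomial time. It takes a noise level $\nu>0$.

**Algorithm 3 (Spectral MTL).**

1. Put each task in a set $\mathcal I$ independently with probability $p=\sqrt{K/m}$. Let $P_1$ project onto the span of $\{\widetilde\theta_i:i\in\mathcal I\}$.
2. Let $y_j=(I-P_1)\widetilde\theta_j$. Retain task $j$ if $\|y_j\|\le3\nu$.
3. Let $Y$ collect the retained $y_j$. Let $P_2$ project onto its leading $\min\{\lceil\sqrt{Km}\rceil,\operatorname{rank}Y\}$ left singular vectors.
4. Return $(P_1+P_2)\widetilde\theta_j$ for retained tasks and $\widetilde\theta_j$ for the others.

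## 4 Theoretical analysis

### 4.1 Problem setup

Clean datasets are first drawn for all $m$ tasks, with empirical losses $f_j^\circ$. The adversary inspects them and replaces any subset. A task is *clean* if its dataset is unchanged.

**Assumption 4.1 (Regularity).** Each $f_j^\circ$ is convex and twice differentiable. The scores $g_j=\sqrt n\,\nabla f_j^\circ(\theta_j^\star)$ are independent and centered, with $\|g_j\|_{\psi_2}\le\sigma$.

For $0<\rho\le L$ and $M\in(0,\infty]$, let $\mathcal E$ be the event that $\rho I\preceq\nabla^2f_j^\circ(\theta)\preceq LI$ for all $j$ and all $\theta$ with $\|\theta-\theta_j^\star\|\le M$.

For Gaussian means with the halved square loss, $\mathcal E$ always holds with $\rho=L=1$ and $M=\infty$. The regularity and concentration assumptions of [DW23], which cover linear and logistic regression, imply Assumption 4.1. They also give $\mathbb P(\mathcal E)\ge1-e^{-t}$ with constant $\rho,L,M$ when $n\gtrsim d\log n\log m$ and $t\lesssim n/(d\log n)$; see Appendix D.1 there.

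### 4.2 Adaptivity and robustness

Let $H(k)=k\log(m/k)+b\log(m/b)$, with $0\log\infty=0$. Note that $H(k)\le k\log(em/k)$.

**Theorem 4.1 (General structures).** *Let Assumption 4.1 hold, and let $\Omega$ have complexity $(\Delta_0,\kappa)$. There is $a_0=a_0(\rho,L,\sigma)$ such that for each $a\ge a_0$, the following holds with a constant $C=C(a,\rho,L,\sigma)$.*

*Suppose $nM^2\ge CD$. With probability at least $\mathbb P(\mathcal E)-e^{-t}$, Algorithm 1 satisfies $\|\widehat\theta_j-\theta_j^\star\|^2\le CD/n$ for every clean task. On the same event, simultaneously for all nonempty sets $S$ of clean tasks,*
$$
\sum_{j\in S}\|\widehat\theta_j-\theta_j^\star\|^2\le C\bigg[\inf_{\Gamma\in\Omega}\sum_{j\in S}\min\Big\{\|\gamma_j-\theta_j^\star\|^2,\frac Dn\Big\}+\frac{\Delta+\kappa k+\sqrt{bD\Delta}+H(k)}{n}\bigg].
$$

The proof is in Appendices A and C.1. The theorem provides the three properties sought in [DW23], for any structure.

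- (Personalization) Every clean task keeps the rate of independent learning.
- (Adaptivity) The algorithm is not told how well $\Omega$ fits. Clean but dissimilar tasks can be left out of $S$.
- (Robustness) There is no restriction on $b$. For $b=\varepsilon m\le m/2$, dividing by $k$ gives (1.2).

### 4.3 Clustered and low-rank structures

For these two structures the wrapper is optimal. The proof is in Appendix C.2.

**Theorem 4.2 (Minimax rates).** *In the model of Section 2.1, let $d\ge\log m$, $2\le K\le k\le m$ and $\delta\ge0$. Then*
$$
\mathcal R(\Omega_K^{\rm cl},k,\delta)\asymp\min\bigg\{\frac dn,\ \ \frac{Kd}{kn}+\frac{\log K}{n}+\delta^2+\frac{d\sqrt{Kb}}{kn}+\frac{\log(m/k)}{n}\bigg\}.
$$
*If also $K\le d$, the same formula holds for $\Omega_K^{\rm lr}$ with $K$ in place of $\log K$. The constants are universal. Algorithm 1 attains both rates without knowing $k$ or $\delta$.*

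The contamination term exceeds the pooled rate as soon as $b>K$. If $k\lesssim\sqrt{Kb}$, then MTL improves on independent learning by at most a constant factor in the worst case.

### 4.4 Individual tasks

The cost of contamination can be confined to a few tasks.

**Theorem 4.3 (Error profile).** *Under the conditions and on the event of Theorem 4.1, Algorithm 2 has the following property. Let $S$ be any set of clean tasks with $\max_{j\in S}\|\theta_j^\star-\gamma_j\|\le\delta$ for some $\Gamma\in\Omega$. For every $r\in[k]$, the $r$-th largest of the errors $\|\widehat\theta_j-\theta_j^\star\|^2$, $j\in S$, is at most*
$$
C\min\bigg\{\frac Dn,\ \ \frac{m\Delta}{r^2n}+\delta^2+\frac{\kappa+\log(em/r)}{n}\bigg\}.
$$

See Appendix A.3 for the proof. If $k\asymp m$, then 99% of the tasks in $S$ have error $O(\Delta/(mn)+\delta^2+(\kappa+1)/n)$, with no square-root term. For clustered and low-rank structures with $b\asymp m$, Theorem 2.1 shows that the term $m\Delta/(r^2n)$, capped at $d/n$, is necessary at every rank $r\le k/16$.

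### 4.5 Polynomial time

**Theorem 4.4 (Spectral MTL).** *Fix the data and a set $S$ with $\|\widetilde\Theta_S-\Theta^\star_S\|\le\nu$. Algorithm 3 satisfies $\|\widehat\theta_j-\theta_j^\star\|\le4\nu$ for all $j\in S$, and*
$$
\mathbb E_{\mathcal I}\sum_{j\in S}\|\widehat\theta_j-\theta_j^\star\|^2\lesssim\nu^2\sqrt{Km}+\inf_{\Gamma\in\Omega_K^{\rm lr}}\sum_{j\in S}\min\{\|\gamma_j-\theta_j^\star\|^2,\nu^2\}.
$$

The proof is in Appendix C.3. In the model of Section 2.1 with $k\le d$, the choice $\nu=3\sqrt{d/n}$ is valid with probability at least $1-e^{-d/2}$. On that event, Algorithm 3 attains both rates in Theorem 4.2 whenever $b\asymp m$.

### 4.6 New tasks

The adversary of Section 2 uses the data of its victims. In meta-learning, a new task arrives after the corruption, so its data cannot be used in this way. This is the semi-verified setting of [CSV17, CCKL25]. One might expect such a task to attain the oracle rate up to logarithmic factors. That is false even for a single center.

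**Theorem 4.5 (New tasks).** *In the model of Section 2.1, let all clean tasks have mean $\theta^\star$. Give the learner $n$ further samples from $N(\theta^\star,I_d)$, independent of all $m$ datasets and known to be clean. For infinitely many $m$ there are $d=k\in[\sqrt m,m]$ such that*
$$
\inf_{\widehat\theta}\ \sup\ \mathbb E\|\widehat\theta-\theta^\star\|^2\ge\frac{2^{\sqrt{\log_2m}/2}}{32\,n}.
$$
*A learner who knows $S$ achieves error at most $1/n$.*

The proof, in Appendix C.4, replaces the square by a Reed–Muller code. It hides super-polynomially many exact Gaussian clusters among the $m$ tasks.

## 5 Discussions

One wrapper provides personalization, adaptivity and robustness for every task structure. Its contamination cost is optimal for clustered and low-rank MTL, so it cannot be improved as a general guarantee.

It is not optimal for every individual structure. For one center and small $\varepsilon$, the bounds of [TLA26] are better, and balancedness assumptions can also reduce the average cost. Step 1 of Algorithm 1 is nonconvex and Algorithm 2 is combinatorial; we prove polynomial-time optimality only for $k\le d$ and $b\asymp m$. Finally, the exact rate for a new task remains open.

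## Appendix A. Deterministic analysis

Throughout this appendix we assume $\mathcal E$ and the bounds
$$
\max_j\|g_j\|^2\le C_\ast D,\qquad \sup_{V\in\mathcal V_T}\Big|\sum_{j\in T}\langle g_j,v_j\rangle\Big|^2\le C_\ast\Psi(|T|)\quad\text{for all }T.\tag{A.1}
$$
Here $C_\ast$ depends only on $\sigma$. Appendix C.1 verifies (A.1).

Define the capped error $e_j(\gamma)=\min\{n\|\gamma-\theta_j^\star\|^2,D\}$. We also allow an empty prototype $\varnothing$, with $h_j(\varnothing)=\lambda$, $e_j(\varnothing)=D$ and $\phi_j(\varnothing)=\widetilde\theta_j$.

### A.1 A comparison inequality

**Lemma A.1.** *There are $c_0,C_0>0$ depending only on $(\rho,L,\sigma)$, and $C_1$ depending also on $a$, with the following property. Suppose $a$ is sufficiently large, and $nM^2/D$ is sufficiently large in terms of $a$. For every clean task $j$, set $T$ of clean tasks, $\Gamma\in\Omega\cup\{\varnothing\}$ and $\Gamma'\in\Omega$,*
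$$
n\|\phi_j(\gamma_j)-\theta_j^\star\|^2\le C_1e_j(\gamma_j),\tag{A.2}
$$
$$
\sum_{j\in T}[h_j(\gamma_j)-h_j(\gamma_j')]\ge c_0\sum_{j\in T}e_j(\gamma_j)-C_1\sum_{j\in T}e_j(\gamma_j')-C_0\Psi(|T|).\tag{A.3}
$$

*Proof.* Write $v=\sqrt n(\gamma-\theta_j^\star)$. On the ball $\|\gamma-\theta_j^\star\|\le M$,
$$
\langle g_j,v\rangle+\tfrac\rho2\|v\|^2\le n[f_j(\gamma)-f_j(\theta_j^\star)]\le\langle g_j,v\rangle+\tfrac L2\|v\|^2.\tag{A.4}
$$
The left side is at least $\rho\|v\|^2/4-C_\ast D/\rho$. The middle expression therefore exceeds $\lambda$ on the boundary of the ball, and by convexity also outside it. Hence $\widetilde\theta_j$ lies in the ball, and $n[f_j(\theta_j^\star)-f_j(\widetilde\theta_j)]\le C_\ast D/\rho$. We obtain two facts.

1. If $h_j(\gamma)<\lambda$, then $\gamma$ lies in the ball and $\|v\|^2\le4(a+C_\ast/\rho)D/\rho$.
2. If $\|v\|^2<D$, then $\gamma$ lies in the ball and $h_j(\gamma)\le C_2D$, where $C_2$ does not depend on $a$.

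Fact 1 gives (A.2) when $h_j(\gamma_j)<\lambda$. Otherwise, Fact 2 with $a>C_2$ gives $e_j(\gamma_j)=D$, and we apply Fact 1 to $\widetilde\theta_j$.

For (A.3), let $T'=\{j\in T:h_j(\gamma_j)<\lambda,\ e_j(\gamma_j')<D\}$. Let $v_j,v_j'$ correspond to $\gamma_j,\gamma_j'$. By (A.1), with $C_0=2C_\ast/\rho$,
$$
\Big|\sum_{j\in T'}\langle g_j,v_j-v_j'\rangle\Big|\le\frac\rho8\sum_{j\in T'}\|v_j-v_j'\|^2+C_0\Psi(|T'|).
$$
Combining this with (A.4) gives
$$
\sum_{j\in T'}[h_j(\gamma_j)-h_j(\gamma_j')]\ge\frac\rho4\sum_{j\in T'}e_j(\gamma_j)-L\sum_{j\in T'}e_j(\gamma_j')-C_0\Psi(|T'|).
$$
Set $c_0=\rho/4$ and take $C_1\ge L$. Since $\binom m{s-1}\le m\binom ms$, we have $\Psi(|T'|)\le\Psi(|T|)+D|T\setminus T'|$. It remains to show that each $j\in T\setminus T'$ satisfies
$$
h_j(\gamma_j)-h_j(\gamma_j')\ge(c_0+C_0)D-C_1e_j(\gamma_j').
$$
If $e_j(\gamma_j')<D$, the left side is at least $(a-C_2)D$, so $a\ge C_2+c_0+C_0$ suffices. If $e_j(\gamma_j')=D$, the left side is at least $-aD$, so $C_1\ge a+c_0+C_0$ suffices. ∎

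### A.2 Stagewise MTL

Let $\eta(x)=x\log(m/x)$. For any partition of $[m]$ into parts of sizes $m_i$,
$$
\sum_i\log\binom m{m_i}\le3\sum_i\eta(m_i).\tag{A.5}
$$
Indeed, $\log\binom mx\le\eta(x)+\eta(m-x)$, and $\eta(m-x)\le\eta(x)$ when $x\le m/2$. At most one part is larger than $m/2$. For that part, subadditivity bounds $\eta(m-x)$ by the sum of $\eta$ over the other parts.

Suppose Algorithm 1 accepts $N$ rounds, with solutions $(\Gamma^l,w_l)$. Put $\Gamma^0=\varnothing$, $w_0=1$ and $p_l=w_l\prod_{i=l+1}^N(1-w_i)$. Then $\sum_{l=0}^Np_l=1$. Let $z_j$ be the last round in which task $j$ switched, or $0$ if it never did. By induction on the rounds, the final values satisfy
$$
c_j=h_j(\gamma_j^{z_j})+a\log(1/p_{z_j})\ge0,\qquad\widehat\theta_j=\phi_j(\gamma_j^{z_j}).
$$
In particular, (A.2) gives the individual bound in Theorem 4.1.

Fix a set $S$ of clean tasks and $\Gamma'\in\Omega$. Define
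$$
R=\sum_{j\in S}e_j(\gamma_j^{z_j}),\qquad A=\sum_{j\in S}h_j(\gamma_j'),\qquad Q=\sum_{j\in S}e_j(\gamma_j')+\kappa k+H(k).
$$

**Step 1: the costs control the errors.** Let $T_l=\{j\in S:z_j=l\}$, $k_l=|T_l|$ and $J=\sum_lk_l\log(k/k_l)$. Gibbs' inequality gives $\sum_lk_l\log(1/p_l)\ge J$. Applying (A.5) to $T_0,\dots,T_N,S^c$ gives $\sum_l\log\binom m{k_l}\le3(J+H(k))$.

Sum (A.3) over the sets $T_l$. For $a\ge3C_0$, the net coefficient of $J$ is nonnegative, so
$$
\sum_{j\in S}c_j-A\ge c_0R-CQ-C_0(N+1)\Delta.\tag{A.6}
$$

**Step 2: the stopping rule controls the costs.** In any round, with the costs current in that round, use the first entry of (3.1) on $S$ and the second on $S^c$. This gives
$$
V(\Gamma',k/m)\le A+\sum_{j\notin S}c_j+aH(k).\tag{A.7}
$$
Round $N+1$ was rejected, and its optimization error was at most $\Delta$. Thus $\sum_{j\in S}c_j-A\le(N+2)\Delta+aH(k)$. By (A.6),
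$$
R\lesssim Q+(N+1)\Delta.\tag{A.8}
$$

**Step 3: few rounds are accepted.** Suppose $N\ge1$. By (A.7), the total cost after round 1 is at most $A+b\lambda+aH(k)+\Delta$. By (A.6) and nonnegativity of the costs, the final total is at least $A-CQ-C_0(N+1)\Delta$. Rounds $2,\dots,N$ lower the total by at least $\Delta\sum_{l=2}^Nl$. Therefore
$$
N^2\Delta\lesssim bD+Q+(N+1)\Delta .
$$
Absorbing the linear term in $N$ gives $N^2\Delta\lesssim bD+Q+\Delta$. Hence
$$
N\Delta\lesssim\sqrt{bD\Delta}+\sqrt{Q\Delta}+\Delta\lesssim\sqrt{bD\Delta}+Q+\Delta.
$$
Substitute this in (A.8), apply (A.2), and take the infimum over $\Gamma'$. This proves the main inequality of Theorem 4.1. ∎

### A.3 Peeling

We prove Theorem 4.3. The bound $CD/n$ follows from (A.2). For the other bound, (A.2) allows us to rank tasks by the capped errors of their assigned prototypes.

Let $\beta=n\delta^2$, and choose $\Gamma'\in\Omega$ with $e_j(\gamma_j')\le\beta$ on $S$. By (A.3) and $a\ge C_0$, every $G\subseteq S$ with $\tau(|G|)\ge C_1\beta$ is stable with prototype $\Gamma'$.

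The function $\tau$ is decreasing, and $\tau(x)\le4\tau(y)$ whenever $y/2\le x\le y\le m$. Let $u$ be the largest integer in $[r]$ with $\tau(u)\ge C_1\beta$, or $u=1$ if there is none. Then $\tau(u)\lesssim\tau(r)+\beta$.

Put $s=\lceil u/2\rceil$. Every $s$-subset of $S$ is stable, either by the above or because it is a singleton. The extracted groups of size at least $s$ therefore cover all but at most $s-1$ tasks of $S$. There are $N\le2m/u$ such groups.

Among the $u$ worst tasks of $S$, let $U$ be those covered by these groups. Then $|U|\ge u/2$. Let $T_1,\dots,T_N$ be the intersections of $U$ with the groups, and let $\Gamma^l$ be their prototypes. By (3.2) and (A.3),
$$
c_0\sum_{j\in T_l}e_j(\gamma_j^l)\le(a+C_0)\Psi(|T_l|)+(C_1\beta+\tau(s))|T_l|.
$$
The bound $\log\binom mx\le x\log(em/x)$ and concavity give
$$
\frac1{|U|}\sum_{l=1}^N\Psi(|T_l|)\le\frac{N\Delta}{|U|}+\kappa+\log\frac{emN}{|U|}\lesssim\tau(u)+\kappa.
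$$
The average capped error over $U$ is thus $O(\tau(r)+\beta+\kappa)$. It is at least the $r$-th largest capped error in $S$, which proves the theorem. ∎

## Appendix B. Proof of Theorem 2.1

In all lower bounds we rescale the sample means and take $n=1$. This loses no generality, because the adversary can attach independent Gaussian residuals to each fabricated sample mean.

**Parameters.** Let $K'=K-1$ and
$$
s=\Big\lceil\frac{4r}{K'}\Big\rceil,\qquad g=\min\Big\{s,\ 1+\Big\lfloor\frac{b}{2K's}\Big\rfloor\Big\},\qquad w=\Big\lceil\frac sg\Big\rceil.
$$
Then $s\le gw<2s$ and $K'g(g-1)w\le b$. If $s=1$, then $g=w=1$. Otherwise $s\le8r/K'$. In both cases,
$$
4r\le K'gw\le k,\qquad \frac1w\gtrsim\min\Big\{1,\frac{Kb}{r^2}\Big\}.\tag{B.1}
$$
For $s\ge2$, the last bound follows from $1/w\ge g/(2s)\ge\min\{1/2,\,b/(4K's^2)\}$.

**Construction.** Form $K'$ independent $g\times g$ squares, with $w$ tasks in each cell. In each square, task $i$ of cell $(u,v)$ receives
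$$
x_{uvi}=\frac{\alpha_u+\beta_v}{\sqrt w}+\xi_{uvi}-\frac1w\sum_{i'=1}^w\xi_{uvi'},
$$
where all $\alpha_u,\beta_v,\xi_{uvi}$ are independent $N(0,I_d)$. Given $\alpha_u$, the tasks in row $u$ are independent $N(\alpha_u/\sqrt w,I_d)$. Indeed, their cells are independent, and within a cell each coordinate has covariance $\mathbf 1\mathbf 1^\top/w+(I-\mathbf 1\mathbf 1^\top/w)=I$. The same holds for column $v$ given $\beta_v$.

Independently of the data, choose one of the $2g$ rows and columns of each square uniformly and declare it clean, with the corresponding mean. Outside the squares, add clean tasks of mean zero until there are $k$, and give zero data to all remaining tasks. The clean means take at most $K$ values.

This defines a prior on valid instances. The adversary draws the corrupted data from their conditional law given the chosen rows and columns, their means and the clean data.

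**Error.** Chernoff's bound gives $\mathbb P(\chi_d^2\le d/100)\le(e/100)^{d/2}<1/6$. Thus $\|\alpha_u-\beta_v\|^2\ge d/50$ with probability at least $5/6$. On this event, the estimate for a task in cell $(u,v)$ has squared distance at least $d/(200w)$ from its row mean or from its column mean. Each of those two choices has probability $1/(2g)$, independently of all the Gaussian variables.

Let $W$ count the clean tasks in the squares whose squared error is at least $d/(200w)$. We have shown that $\mathbb EW\ge\frac5{12}K'gw$, while $W\le K'gw$. Hence $\mathbb P(W\ge K'gw/4)\ge2/9$. Some instance therefore has this event with probability at least $1/5$, and (B.1) completes the proof. ∎

## Appendix C. Proofs of Section 4

### C.1 Completing Theorems 4.1 and 4.3

It remains to show that (A.1) holds with probability at least $1-e^{-t}$. We use the following consequence of Talagrand's majorizing measure theorem [LMPV17, Theorem 4.1]. If $X$ is a random vector with $\|X\|_{\psi_2}\le\sigma'$ and $\mathcal V$ is a symmetric subset of the unit sphere, then
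$$
\mathbb P\Big(\sup_{v\in\mathcal V}|\langle X,v\rangle|>C\sigma'(\omega(\mathcal V)+u)\Big)\le e^{-u^2}\qquad(u\ge1).
$$
By independence and centering, $(g_j)_{j\in T}$ has sub-Gaussian norm $O(\sigma)$. Apply the inequality to each $\mathcal V_T$ with $u^2=1+t+\log m+\log\binom m{|T|}$. Apply it also to each $g_j$ and the unit sphere, with $u^2=1+t+\log m$. The total failure probability is at most $2e^{-1-t}\le e^{-t}$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** Apply Theorem 4.1 with Example 3.1 and $t=2\log m$. Then $D\asymp d$, $\Delta\asymp Kd$ and $H(k)/k\lesssim\kappa+\log(m/k)$. This gives the stated rate outside an event of probability at most $m^{-2}$. The safeguard always ensures $n\|\widehat\theta_j-\widetilde\theta_j\|^2\le2\lambda$. By Cauchy–Schwarz, the exceptional event contributes $O(d/(mn))$.

**Lower bound.** Take $n=1$. It suffices to obtain each term separately, capped at $d$. We use the elementary fact that estimating a uniform sign $\pm\zeta$ in standard Gaussian noise has Bayes risk at least $c_1\zeta^2$ for $\zeta\le1$.

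1. *The term $Kd/k$.* Split $S$ into $K$ known nonempty clusters with free means. This is a Gaussian linear model of dimension $Kd$, with total minimax risk $Kd$.

2. *The term $\log K$ or $K$.* For clusters, draw the means independently and uniformly from $\{\pm1\}^p\times\{0\}^{d-p}$, with $p=\min\{d,\lfloor\log_2K\rfloor\}\gtrsim\log K$. For rank $K$, let them vary freely in a fixed $K$-dimensional subspace.

3. *The term $\delta^2$.* Take $\Gamma=0$, and give the means independent entries $\pm\min\{1,\delta/\sqrt d\}$.

4. *The term $d\sqrt{Kb}/k$.* If $b=0$ or $k<16$, item 1 suffices. Otherwise, use Theorem 2.1 with $r=\lfloor\min\{k/16,\sqrt{Kb}\}\rfloor$. The risk is at least a constant times $rd/k$.

5. *The term $\log(m/k)$.* By item 2 we may assume that $m/k$ exceeds a large constant. Let $p=\min\{d,\lfloor\log_2(c_1m/(8k))\rfloor\}\gtrsim\log(m/k)$. Give all $m$ tasks independent uniform means in $\{\pm1\}^p\times\{0\}^{d-p}$, and Gaussian data. We may project the estimates onto the convex hull of this cube, so each loss is at most $4p$.

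   A uniformly random task $J$ has Bayes risk at least $c_1p$. Let $F$ be the event that at least $k$ tasks have its mean. Then $\mathbb P(F^c)\le2^pk/m\le c_1/8$. On $F$, let $S$ be a uniform $k$-subset of those tasks that contains $J$. Given $S$ and the means, $J$ is uniform on $S$. The prior conditioned on $F$ therefore has Bayes risk at least $c_1p-4p\,\mathbb P(F^c)\ge c_1p/2$. ∎

### C.3 Proof of Theorem 4.4

Let $Z=\widetilde\Theta_S-\Theta_S^\star$ and $P=P_1+P_2$. Since $P_1P_2=0$, the matrix $P$ is an orthogonal projection. Each output is within $3\nu$ of $\widetilde\theta_j$, which proves the individual bound.

Fix $\Gamma$ of rank at most $K$. The individual bound accounts for tasks with $\|\gamma_j-\theta_j^\star\|>\nu$, so remove them from $S$. Put $B=\|\Theta^\star_S-\Gamma_S\|_F^2$.

**Tasks that are not retained.** For $j\in T\subseteq S$, define
$$
\ell_j(T)=\theta_j^{\star\top}(\Theta_T^\star\Theta_T^{\star\top}+\nu^2I)^{-1}\theta_j^\star.
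$$
If $s_i$ are the singular values of $\Theta_T^\star$, the Eckart–Young theorem gives
$$
\sum_{j\in T}\ell_j(T)=\sum_i\frac{s_i^2}{s_i^2+\nu^2}\le K+\frac{\|\Theta_T^\star-\Gamma_T\|_F^2}{\nu^2}.
$$
Take $T=\mathcal I\cap S$ and average over $\mathcal I$. This yields $p\sum_{j\in S}\mathbb E\,\ell_j(T\cup\{j\})\le K+pB/\nu^2$.

Tasks in $T$ are retained. Suppose $j\notin T$ and $\ell_j(T\cup\{j\})\le1/2$. The Sherman–Morrison formula gives $\theta_j^{\star\top}(\Theta_T^\star\Theta_T^{\star\top}+\nu^2I)^{-1}\theta_j^\star\le1$. Hence $\theta_j^\star=\Theta_T^\star x+\nu y$ for some $x,y$ with $\|x\|^2+\|y\|^2\le1$. It follows that
$$
\|\widetilde\theta_j-\widetilde\Theta_Tx\|=\|\nu y+z_j-Z_Tx\|\le3\nu,
$$
so $j$ is retained. By Markov's inequality, the expected number of unretained tasks in $S$ is at most $2\sqrt{Km}+2B/\nu^2$. Each has squared error at most $\nu^2$.

**Retained tasks.** Let $S'$ be the retained part of $S$. Its error matrix is $PZ_{S'}-(I-P)\Theta_{S'}^\star$. First,
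$$
\mathbb E\|PZ_{S'}\|_F^2\le\nu^2\,\mathbb E\operatorname{rank}P\lesssim\nu^2\sqrt{Km}.
$$
Next, $\|Y\|_F^2\le9m\nu^2$ implies $\|(I-P_2)Y\|^2\le9\nu^2\sqrt{m/K}$. The matrix $(I-P)\widetilde\Theta_{S'}$ consists of columns of $(I-P_2)Y$. Since $\|Z\|\le\nu$ and $K\le m$, we obtain $\|(I-P)\Theta_{S'}^\star\|^2\lesssim\nu^2\sqrt{m/K}$.

The matrix $(I-P)\Theta_{S'}^\star$ is within $\sqrt B$ of a matrix of rank at most $K$ in Frobenius norm. By Eckart–Young,
$$
\|(I-P)\Theta_{S'}^\star\|_F^2\le K\|(I-P)\Theta_{S'}^\star\|^2+B\lesssim\nu^2\sqrt{Km}+B.
$$
Adding the three contributions proves the theorem. ∎

### C.4 Proof of Theorem 4.5

Take $n=1$, a large integer $s$, and $q=2^s$. Let $\mathcal F$ be the set of $q^q$ multilinear polynomials on $\mathbb F_q^s$. By the Schwartz–Zippel lemma, two distinct members agree on at most a fraction $s/q\le1/2$ of the $N=q^s$ points.

A *line* is a pair $\ell=(x,y)\in(\mathbb F_q^s)^2$. Index the tasks by pairs $(\ell,\varphi)$, where $\varphi$ is a univariate polynomial over $\mathbb F_q$ of degree at most $s$. There are $m=q^{3s+1}$ tasks, so $q\ge2^{\sqrt{\log_2m}/2}$. Set $d=k=q^{2s}$, the number of lines.

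**Construction.** Define $A\in\mathbb R^{k\times N}$ by $A_{\ell p}=q^{-1}|\{z\in\mathbb F_q:x+zy=p\}|$. Then $A\mathbf 1=\mathbf 1$. On a uniformly random line, the points $x+zy$ are uniform and pairwise independent. Therefore
$$
\frac{\|Av\|^2}{k}=\frac{\|v\|^2}{qN}\qquad\text{for all }v\perp\mathbf 1.
$$
Let $c=\sqrt{qN/k}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The display shows that $cA\Pi$ is a partial isometry, so $P=c^2A\Pi A^\top$ is an orthogonal projection.

Draw independent vectors $\xi_{p,\alpha}\sim N(0,I_d)$ for $p\in\mathbb F_q^s$ and $\alpha\in\mathbb F_q$. Independently, draw vectors $Y_\ell\in\mathbb R^d$ whose $d$ coordinate arrays are independent $N(0,I_k-P)$. Define
$$
X_{\ell,\varphi}=\frac cq\sum_{z\in\mathbb F_q}\xi_{x+zy,\,\varphi(z)}+Y_\ell,\qquad
\mu_f=\frac cN\sum_p\xi_{p,f(p)}\quad(f\in\mathcal F).
$$

**Every polynomial gives an exact cluster.** Let $S_f$ consist of the $k$ tasks $(\ell,f|_\ell)$, where $f|_\ell(z)=f(x+zy)$. Fix one of the $d$ coordinates, and let $u\in\mathbb R^N$ collect that coordinate of $(\xi_{p,f(p)})_p$. Let $\bar u$ be the average of its entries, and let $Y$ be the corresponding array of the $Y_\ell$. The data on $S_f$ in this coordinate are
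$$
cAu+Y=c\bar u\,\mathbf 1+(cA\Pi u+Y).
$$
The term in parentheses is $N(0,I_k)$ and is independent of $\bar u$. Thus, given $\mu_f$, the tasks in $S_f$ are independent $N(\mu_f,I_d)$.

Choose $f$ uniformly and independently of $(\xi,Y)$. Set $S=S_f$ and $\theta^\star=\mu_f$. The adversary draws the other data from their conditional law given $f$, $\mu_f$ and the clean data. This defines a prior on valid instances.

**Error.** Each $\mu_f$ is $N(0,(q/k)I_d)$. For $f\ne f'$, the difference $\mu_f-\mu_{f'}$ is a centered isotropic Gaussian with coordinate variance at least $q/k$. Since $d=k\gg q\log q$, chi-squared tail bounds and a union bound show that, with probability at least $1/2$,
$$
\|\mu_f\|^2\le2q\quad\text{and}\quad\|\mu_f-\mu_{f'}\|^2\ge q/2\qquad\text{for all }f\ne f'.
$$
Condition on any $(\xi,Y)$ in this event. All $m$ datasets are then fixed, while $f$ is still uniform. The new observation has law $N(\mu_f,I_d)$, so its mutual information with $f$ is at most $\max_f\|\mu_f\|^2/2\le q$.

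As $\log|\mathcal F|=q\log q$, Fano's inequality shows that every guess of $f$ fails with probability at least $1/2$ for large $s$. Every estimator therefore has squared error at least $q/8$ with conditional probability at least $1/2$. Its Bayes risk is at least $q/32$. A learner who knows $S$ can average the clean tasks, with risk $d/k=1$. ∎

## References

- [BC91] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.
- [BFM24] G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- [BK18] A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. *APPROX*, 2018.
- [BV24] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- [CCK26] T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
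- [CCKL25] Z. Chen, S. Compton, D. Kane and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822.
- [CHL+23] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [CSV17] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- [DKS18] I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- [DW23] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023. arXiv:2202.05250.
- [Kim26] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds. arXiv:2605.17126.
- [LB99] J. Li and A. Barron. Mixture density estimation. *NIPS*, 1999.
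- [LBK25] T. Lechner, A. Bie and G. Kamath. On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137.
- [LMPV17] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- [RS96] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
- [Ste17] J. Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. Preprint, 2017.
- [TGF25] Y. Tian, Y. Gu and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. *JMLR*, 2025.
- [TLA26] Y. Tian, M. Li and M. Avella Medina. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
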